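# Exact Differential Privacy Accounting in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the privacy curve of differentially private stochastic gradient descent (DP-SGD) can be computed to $p$ bits in time polynomial in $p$ and in the length of the training schedule, with repetition counts written in binary. The subsampling rates are arbitrary, and the noise scales need only be bounded away from zero. Earlier running-time guarantees were exponential in $p$. The proof rests on an inequality for the characteristic function of the privacy loss that composition preserves with no loss. It implies that $O(\log^2(1/\eta))$ values of the moment-generating function give the whole curve to within $\eta$, whatever the number of steps. Polynomial time extends to a general class of mechanisms whose privacy loss has at most one singular point, while two singular points of power type make the problem #P-hard. In particular, for noise with density proportional to $e^{-|x|^\beta}$ and rational $\beta\ge1$, exact accounting takes polynomial time if $\beta$ is an even integer and is #P-hard otherwise.

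## 1. Introduction

Private training of a model repeats a noisy computation many times. In DP-SGD (Abadi et al., 2016), each of $n$ steps is a subsampled Gaussian mechanism, and the subsampling rate and noise scale may change along the way. A *privacy accountant* turns this schedule into an $(\varepsilon,\delta)$ guarantee of differential privacy (DP).

Murtagh & Vadhan (2016) proved that finding the optimal parameters of a composition is #P-complete, and work on accounting has since concentrated on approximation. Their hard instances, however, are compositions of randomized response. They leave open whether exact accounting is hard for DP-SGD. Since the answer is a real number, we take "exact" in its usual computational sense: $p$ correct bits should cost time polynomial in $p$.

To our knowledge, no existing accountant has such a guarantee. The moments accountant (Abadi et al., 2016), Gaussian DP (Dong et al., 2022), the Edgeworth accountant (Wang et al., 2022) and the saddle-point accountant (Alghamdi et al., 2023) take constant time for self-composition. For a given $n$, their proven errors cannot be driven to zero by more computation. Grid-based accountants do converge (Koskela et al., 2020; Gopi et al., 2021; Doroshenko et al., 2022), and Ghazi et al. (2022) made their cost polylogarithmic in $n$. But the cost is polynomial in the inverse of the error allowed in $\varepsilon$, hence exponential in $p$. The same holds for the multiscale grids of Feldman & Shenfeld (2026) for random allocation. Zhu et al. (2022) invert the characteristic function numerically, and Su et al. (2026) use quadrature for the discrete Gaussians of the U.S. Census. Neither gives a running time of this kind for subsampled Gaussians.

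Starting from the contour integral of Alghamdi et al. (2023), we construct the *panel accountant*. For DP-SGD, it:

1) gives the whole privacy curve to within $\eta$ by a closed formula in $O(\log^2(1/\eta))$ values of the moment-generating function, independently of $n$ (Theorem 4.2);

2) computes $p$ bits of $\delta(\varepsilon)$ or $\varepsilon(\delta)$ in polynomial time, for arbitrary schedules with noise scales bounded below (Theorem 5.5); and

3) when run at the saddle-point, attains *relative* error $2^{-p}$ with no dependence on $\log(1/\delta)$, provided the noise scales are also polynomially bounded above (Theorem 5.6).

**A brief overview of the panel accountant.** Let $\phi$ be the characteristic function of the total privacy loss. The curve $\delta(\varepsilon)$ is an integral of $\phi(s)e^{-i\varepsilon s}$ against a rational kernel. The accountant proceeds as follows:

1) Cut the frequency axis into panels of geometrically growing length.
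2) On each panel, remove a linear phase $e^{ias}$ from $\phi$, multiply by the kernel, and interpolate by a polynomial.
3) Integrate each polynomial against $e^{i(a-\varepsilon)s}$ in closed form.

This rule goes back to Filon (1928), and its use on graded meshes is well studied (Domínguez et al., 2013). The difficulty is to bound the degree, because $\phi$ is a product of $n$ factors and $n$ may be exponential in the input length. Contour methods for Laplace inversion (Talbot, 1979; López-Fernández & Palencia, 2004) rely on a bound for the transform in a sector, and composition raises that bound to the $n$-th power.

Our first contribution is a substitute that composition does not degrade. We bound the growth of $\phi$ off the real axis by a fixed power of its decay on the axis. On each panel, $\phi$ is then either negligible or close to a low-degree polynomial times a phase. We prove this bound for the subsampled Gaussian with an exponent independent of the subsampling rate. The proof uses descent paths, as in numerical steepest descent (Huybrechs & Vandewalle, 2006) and Gubner's (2006) treatment of the lognormal law.

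Our second contribution is that a sector bound for a *single step* always implies such an inequality (Theorem 5.2). This gives polynomial-time accounting for a general class of mechanisms. Our third is a converse: two singular points in the law of the privacy loss make accounting #P-hard, even when there are no atoms (Theorem 6.1). The reduction is in the spirit of Dyer & Frieze (1988).

Section 2 fixes the setting, and Section 3 introduces the accountant. Section 4 treats DP-SGD. Section 5 contains the polynomial-time results and Section 6 the hardness results. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

For a random variable $X$, write $M_X(t)=\mathbb E[e^{tX}]$, $K_X=\log M_X$ and $\phi_X(s)=M_X(is)$. Analytic continuations of $\phi_X$ keep the same name. The variables $\mathsf E,\mathsf E'$ are standard exponentials, independent of everything else. The letters $C,c$ denote positive constants that may change from line to line. We write "poly" for a quantity bounded by a polynomial in the parameters of the running time being proved.

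### 2.2. Differential Privacy

The *privacy loss random variable* (PLRV) of a pair $(P,Q)$ of equivalent probability measures is $L=\log\frac{dP}{dQ}(X)$ with $X\sim P$. Its *privacy curve* is
$$\delta_L(\varepsilon)=\mathbb E\big[(1-e^{\varepsilon-L})^+\big]=\mathbb P[L-\mathsf E>\varepsilon],\qquad\varepsilon\in\mathbb R.\tag{1}$$

A *schedule* lists $k$ pairs with PLRVs $L_1,\dots,L_k$ and multiplicities $n_1,\dots,n_k$. Put $n=\sum_jn_j$, and let $L$ be the sum of $n$ independent variables, $n_j$ of which are distributed as $L_j$. If the pairs dominate the mechanisms being run, their adaptive composition is $(\varepsilon,\delta_L(\varepsilon))$-DP (Zhu et al., 2022).

**DP-SGD.** A step with subsampling rate $\lambda\in(0,1]$ and noise scale $\sigma=1/\mu$ corresponds to
$$P=(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(\mu,1),\qquad Q=\mathcal N(0,1).$$
The *remove* direction uses $(P,Q)$ at every step, and the *add* direction uses $(Q,P)$. Both curves are attained by neighboring datasets (Lebeda et al., 2024, Proposition 9). Their maximum $\delta(\varepsilon)$ is therefore the optimal curve of the composed mechanism. We put $\varepsilon(\delta)=\min\{\varepsilon\ge0:\delta(\varepsilon)\le\delta\}$.

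### 2.3. The Contour Integral

For $t\ge0$, define
$$G_t(s)=\frac1{(t+is)(t+1+is)}.$$
The inversion formula of Gil-Pelaez (1951), applied to (1), gives
$$\delta_L(\varepsilon)=\frac12+\frac1\pi\int_0^\infty\operatorname{Re}\big[\phi_L(s)e^{-i\varepsilon s}G_0(s)\big]ds.\tag{2}$$
The integrand is bounded in absolute value by
$$\min\Big\{\mathbb E|L-\mathsf E-\varepsilon|,\ \frac{|\phi_L(s)|}{s\sqrt{1+s^2}}\Big\}.\tag{3}$$

For $t>0$ with $M_L(t)<\infty$, let $\tilde L$ have the tilted law $e^{tx}dP_L(x)/M_L(t)$. It is the sum of the independently tilted steps. Put $F(t)=K_L(t)-\varepsilon t-\log t-\log(1+t)$, and let $\rho_t$ be the density of $Z_t=\tilde L-\mathsf E/t-\mathsf E'/(t+1)$. A change of measure and Fourier inversion give
$$\delta_L(\varepsilon)=e^{F(t)}\rho_t(\varepsilon)=\frac{e^{K_L(t)-\varepsilon t}}\pi\int_0^\infty\operatorname{Re}\big[\phi_{\tilde L}(s)e^{-i\varepsilon s}G_t(s)\big]ds.\tag{4}$$
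This is Theorem 3.1 of Alghamdi et al. (2023). Their *saddle-point* is the minimizer $t_0$ of the convex function $F$, and it satisfies $\mathbb E[Z_{t_0}]=\varepsilon$.

### 2.4. Model of Computation

Parameters and queries are rational, and multiplicities are written in binary. The input length is $\mathsf S$, so $k\le\mathsf S$ and $\log n=O(\mathsf S)$. To compute a number *to $p$ bits* is to find it within $2^{-p}$. Algorithms are deterministic, and time counts bit operations. Hardness is under polynomial-time Turing reductions, with $p$ in unary.

## 3. A Convergent Formula for the Privacy Curve

### 3.1. An Inequality Preserved by Composition

**Definition 3.1.** Let $A\ge2$ and $\zeta\ge0$. A random variable $X$ is *$(A,\zeta)$-regular* if the following holds for every $s_0>0$. The function $\phi_X$ continues analytically to the disc $D=\{|z-s_0|\le s_0/A\}$, and there is a real *center* $a=a(s_0)$ such that
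$$|\phi_X(z)e^{-iaz}|\cdot|\phi_X(s)|^A\le e^\zeta\qquad\text{for all }z\in D,\ s\in D\cap\mathbb R.\tag{5}$$

Regularity survives translating or negating $X$, and increasing $A$. Multiplying the inequalities (5) gives the following.

**Lemma 3.2.** *A sum of independent $(A,\zeta_j)$-regular variables is $(A,\sum_j\zeta_j)$-regular, and the centers add.*

### 3.2. Application: The Panel Accountant

A *panel* is an interval $[s_0(1-\frac1{4A}),s_0(1+\frac1{4A})]$. Given $0<s_-<s_+$, take $J=\lceil2A\log(s_+/s_-)\rceil$ adjacent panels starting at $s_-$. Their union $\mathcal J$ contains $[s_-,s_+]$.

For a panel $\Pi$, let $a_\Pi$ be the center at its midpoint. Let $f_\Pi$ be the polynomial of degree less than $d$ that interpolates $\phi_X(s)e^{-ia_\Pi s}G_t(s)$ at the $d$ Chebyshev points of $\Pi$. Set
$$I_t(\varepsilon)=\sum_\Pi\int_\Pi f_\Pi(s)e^{i(a_\Pi-\varepsilon)s}ds.\tag{6}$$
This is a linear combination of $Jd$ values of $\phi_X$, whose coefficients are elementary functions of $\varepsilon$.

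**Theorem 3.3.** *If $X$ is $(A,1)$-regular, then for all $t\ge0$ and $\varepsilon\in\mathbb R$,*
$$\Big|I_t(\varepsilon)-\int_{\mathcal J}\phi_X(s)e^{-i\varepsilon s}G_t(s)ds\Big|\le\frac{2J}A(6+\log d)\,2^{-d/A}.$$

*Proof.* See Appendix A. □

## 4. Constant-Time Accounting for DP-SGD

For a step with $\lambda<1$, put
$$m=\log\frac\lambda{1-\lambda}-\frac{\mu^2}2,\qquad v=\frac\mu{1+e^{-m}},\qquad\kappa=\frac{\log(1+e^m)}v.$$
The support of its PLRV has one finite endpoint $x_*$. It equals $\log(1-\lambda)$ in the remove direction and $-\log(1-\lambda)$ in the add direction. For $\lambda=1$, put $v=\mu$ and $\kappa=\infty$.

**Theorem 4.1.** *Fix $\sigma_0>0$. There are $C,c,\theta_0>0$, depending only on $\sigma_0$, with the following property. Let $L_1$ be the PLRV of a step with $\sigma\ge\sigma_0$, in either direction. Then, for $s>0$ and $|\arg z|\le\theta_0$,*
$$|\phi_{L_1}(s)|\le\exp\big(-c\min(sv,\kappa)^2\big),\tag{7}$$
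$$|\phi_{L_1}(z)e^{-iz\mathbb E[L_1]}|\le\exp(C|z|^2v^2),\tag{8}$$
$$|\phi_{L_1}(z)e^{-izx_*}|\le\exp(C\kappa^2)\qquad(\lambda<1).\tag{9}$$
*Hence $L_1$ is $(A,0)$-regular, with $A$ depending only on $\sigma_0$. The center can be taken to be $\mathbb E[L_1]$ if $s_0v\le2\kappa$, and $x_*$ if $s_0v\ge\kappa$.*

*Proof.* See Appendix B.1. □

By Lemma 3.2, the same $A$ serves for every schedule. Let $V^2=\sum_jn_jv_j^2$ and $\eta\in(0,1/2)$. Apply (6) to $X=L$ with
$$s_-=\frac{\eta^2}{1+V},\qquad s_+=\frac{\eta^{-3}}{1+V},\qquad d=\lceil3A\log_2(1/\eta)\rceil.$$
Define
$$\hat\delta(\varepsilon)=\begin{cases}\frac12+\frac1\pi\operatorname{Re}I_0(\varepsilon),&|\varepsilon-\mathbb E[L]|\le(1+V)/\eta,\\[2pt] \mathbf 1\{\varepsilon<\mathbb E[L]\},&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** *For every DP-SGD schedule with all $\sigma_j\ge\sigma_0$, in either direction,*
$$\sup_{\varepsilon\in\mathbb R}|\hat\delta(\varepsilon)-\delta_L(\varepsilon)|\le C\eta.$$
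*The formula uses the means $\mathbb E[L_j]$ and at most $C\log^2(1/\eta)$ values of $M_L$, at points independent of $\varepsilon$. The constant $C$ depends only on $\sigma_0$.*

*Proof.* See Appendix B.2. □

Each value of $M_L$ costs one evaluation per distinct step. For self-composition, the accountant thus runs in constant time in the same sense as the saddle-point accountant. It needs no lower bound on $n$.

## 5. Exact Accounting in Polynomial Time

### 5.1. Mechanisms with One Singular Point

**Definition 5.1.** Let $B\ge2$ be an integer. A random variable $X$ is *$B$-sectorial* with *vertex* $x_*\in\mathbb R$ if $\psi(s)=\phi_X(s)e^{-ix_*s}$ continues analytically from $(0,\infty)$ to the sector $|\arg z|\le1/B$, and $|\psi|\le e^B$ there.

Informally, such a law is analytic except possibly at $x_*$. A singularity at another point $x$ would contribute a term $e^{i(x-x_*)z}$, which grows exponentially in half of the sector.

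**Theorem 5.2.** *For every $\zeta\in(0,1)$, a $B$-sectorial variable is $(A,\zeta)$-regular with*
$$A=O\big(B^2(B+\log(1/\zeta))^2\big),\qquad a(s_0)=x_*+\operatorname{Im}\big(\psi'(s_0)\overline{\psi(s_0)}\big).$$

*Proof.* See Appendix C. □

Taking $\zeta=1/(2n)$ makes $A$ polylogarithmic in $n$, which leads to the general algorithm.

**Theorem 5.3.** *Suppose that each $L_j$ is $B$-sectorial and $\mathbb E|L_j|\le e^B$. Suppose that its vertex and $\phi_{L_j}(s)$ can be computed to $q$ bits in time polynomial in $\mathsf S$, $B$, $q$ and the length of $s$. Then $\delta_L(\varepsilon)$ can be computed to $p$ bits in time $\operatorname{poly}(\mathsf S,B,p)$.*

*Proof.* See Appendix D. □

**Proposition 5.4.** *The hypotheses of Theorem 5.3 hold for the following variables.*

*(i) The PLRV of the pair*
$$P=\sum_{l=0}^g\alpha_l\,\mathcal N(l\mu,1),\qquad Q=\sum_{l=0}^g\alpha_l'\,\mathcal N(-l\mu,1),\qquad\alpha_0,\alpha_0'>0,$$
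*tilted by any $t\ge0$, with $B=\operatorname{poly}(\mathsf S,\mu,1/\mu,t)$.*

*(ii) The PLRV of the pair with densities proportional to $e^{-|x|^\beta}$ and $e^{-|x+\Delta|^\beta}$, for a fixed even integer $\beta\ge2$ and $0<\Delta\le2$, with $B$ depending only on $\beta$.*

*Proof.* See Appendix E. □

Part (i) covers both directions of DP-SGD with $\lambda<1$. It also covers the pairs used for group privacy (Ganesh, 2024) and for substitution (Koskela et al., 2020). A Gaussian PLRV is sectorial with vertex at its mean.

### 5.2. The Complexity of DP-SGD Accounting

**Theorem 5.5.** *Given a DP-SGD schedule and $\varepsilon\ge0$, one can compute $\delta(\varepsilon)$ to $p$ bits in time $\operatorname{poly}(\mathsf S,p,1/\sigma_{\min})$. Given $\delta\in(0,1)$, one can compute $\varepsilon(\delta)$ to $p$ bits within the same bound.*

*Proof.* See Appendix F. □

The number of steps, the noise scales and the inverse subsampling rates may all be exponentially large here.

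When $\varepsilon$ is proportional to $n$, the value $\delta(\varepsilon)$ can be $e^{-\Theta(n)}$, which is doubly exponentially small in $\mathsf S$. Moving the contour to the saddle-point handles this range.

**Theorem 5.6.** *Given a DP-SGD schedule and $\varepsilon\ge0$, one can compute $\log\delta(\varepsilon)$ to $p$ bits in time $\operatorname{poly}(\mathsf S,p,1/\sigma_{\min},\sigma_{\max})$.*

*Proof.* See Appendix G. □

## 6. Hardness with Two Singular Points

Adding variables with one singular point each leaves one singular point. With two each, the singular points of the sum are subset sums, and a precise accountant can count them.

**Theorem 6.1.** *Consider pairs indexed by $\Delta\in[1,2]$ whose PLRVs satisfy, uniformly in $\Delta$ and $s\ge1$,*
$$\phi_\Delta(s)=s^{-\nu}\big(c_+(\Delta)e^{ib(\Delta)s}+c_-(\Delta)e^{-ib(\Delta)s}+O(s^{-\gamma})\big),\tag{10}$$
*where $\nu\ge0$ and $0<\gamma\le1$. Assume that $c_\pm$ are Lipschitz and $c_+(1)c_-(1)>0$. Assume that $b$ is positive and computable in polynomial time, with $c\le b'\le C$. Then computing $\delta_L(\varepsilon)$ to $p$ bits is #P-hard, even when all multiplicities equal one.*

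*Proof.* See Appendix H.1. □

**Corollary 6.2.** *Fix a rational $\beta\ge1$. Consider schedules whose $j$-th mechanism adds noise with density proportional to $e^{-|x/\sigma_j|^\beta}$, $\sigma_j\ge1/2$, to a scalar query of sensitivity one. Computing the privacy curve to $p$ bits takes polynomial time if $\beta$ is an even integer, and is #P-hard otherwise.*

*Proof.* See Appendix H.2. □

Thus Laplace noise is hard and Gaussian noise is easy. The last result explains the dependence on $1/\sigma_{\min}$ in Theorem 5.5.

**Proposition 6.3.** *If the noise scales may be exponentially small and $\varepsilon$ exponentially large, computing $\delta(\varepsilon)$ to $p$ bits for DP-SGD schedules is #P-hard.*

*Proof.* See Appendix H.3. □

## 7. Conclusion and Open Problems

The hardness of optimal composition does not extend to DP-SGD with noise bounded below. Its privacy curve can be computed to any precision in polynomial time, from a number of moment-generating function values that does not grow with the number of steps. For the families studied here, the number of singular points of the privacy loss separates easy from hard.

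We have not optimized the constants or run numerical experiments, so we make no claim about speed in practice. We do not know whether $\log^2(1/\eta)$ in Theorem 4.2 is optimal, or whether Theorem 5.6 needs its dependence on $\sigma_{\max}$. The conditions of Theorems 5.3 and 6.1 are not exhaustive, and a classification of all noise families remains open.

## A. Error of the Panel Accountant: Proof of Theorem 3.3

We use two standard facts about interpolation at the $d$ Chebyshev points of an interval of half-length $\ell$. The interpolation operator has sup-norm at most $1+\log d$ (Rivlin, 1990). By the Hermite–Genocchi formula, the error for a complex-valued $f$ is at most $2(\ell/2)^d\sup|f^{(d)}|/d!$.

Fix a panel with midpoint $s_0$ and half-length $\ell=s_0/(4A)$. The disc $D$ has radius $4\ell$. On it, $\operatorname{Re}z\ge s_0/2\ge|\operatorname{Im}z|$, so $|t+iz|\ge s_0/2$ and $|t+1+iz|\ge1/2$. Hence
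$$f(z)=\tfrac{s_0}4\,\phi_X(z)e^{-iaz}G_t(z)\quad\text{satisfies}\quad|f(z)|\le|\phi_X(z)e^{-iaz}|.$$

If $|\phi_X|\le2^{-d/A}$ throughout the panel, the interpolation error for $f$ is at most $(2+\log d)2^{-d/A}$.

Otherwise (5) gives $|f|\le e\,2^d$ on $D$. Cauchy's estimate gives $|f^{(d)}|/d!\le e\,2^d(3\ell)^{-d}$ on the panel. The error is then at most $2e\,3^{-d}\le6\cdot2^{-d/A}$.

In both cases the panel contributes at most $(4/s_0)(2\ell)(6+\log d)2^{-d/A}$. Since $8\ell/s_0=2/A$, summing over the panels proves the theorem. □

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

The case $\lambda=1$ is Gaussian and immediate. Let $\lambda<1$. Constants depend only on $\sigma_0$.

Put $h(x)=\log(1+e^{m+\mu x})$. Then $L_1-x_*=\pm Y$, where $Y=h(X)$ and the density $f_X$ is a mixture of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. The sector is closed under conjugation, so it suffices to treat $Y$.

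Let $y_0=h(0)$, so that $v=h'(0)$ and $\kappa=y_0/v$. We have $h'=\mu(1-e^{-h})$ and $h''=\mu e^{-h}h'$. Therefore $h'\le\mu\min(1,h)$, $0\le h''\le\mu h'$, and $0\le(h/h')'\le1$. It follows that $v\le\mu\le C$, that $\kappa\ge1/\mu\ge c$, and that
$$h(x)\ge y_0+vx,\qquad|h(x)-y_0|\le v|x|e^{\mu|x|},\qquad\frac{h(x)}{h'(x)}\le\kappa+|x|.\tag{11}$$

**The paths.** The inverse $\chi(y)=(y+\log(1-e^{-y})-m)/\mu$ of $h$ is analytic for $\operatorname{Re}y>0$. So is the density $f_Y=(f_X\circ\chi)\chi'$. If $r>0$ and $|y-r|\le r/2$, then $|1-e^{-y}|\ge(1-e^{-r})/2$, and hence $|\chi'(y)|\le2\chi'(r)$.

For $b\in\{0,y_0\}$ and $0\le\theta\le1/2$, let $\Gamma_{b,\theta}$ be the path
$$y(x)=\begin{cases}h(x),&h(x)\le b,\\ b+(h(x)-b)e^{i\theta},&h(x)>b.\end{cases}$$
In the sector $|\arg y|\le1/2$, the function $f_Y$ has Gaussian decay at infinity and vanishes faster than any power at $0$. By Cauchy's theorem, the integrals of $f_Y$, $yf_Y$ and $e^{izy}f_Y$ may be taken along $\Gamma_{b,\theta}$.

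On the path, $|\chi'(y)||dy|\le2\,dx$ and $\chi(y(x))=x+\xi$ with $|\xi|\le2\theta(h(x)-b)^+/h'(x)$. For $b=y_0$, convexity gives $|\xi|\le2\theta|x|$. For $b=0$, (11) gives $|\xi|\le2\theta(\kappa+|x|)$. Also $|f_X(x+\xi)|\le C\exp(-x^2/3+C|\xi|^2)$. So there is $\theta_0\in(0,1/2]$ such that, for $\theta\le\theta_0$,
$$|f_Y(y)||dy|\le\begin{cases}Ce^{-x^2/4}dx&\text{on }\Gamma_{y_0,\theta},\\ Ce^{C\theta^2\kappa^2}e^{-x^2/4}dx&\text{on }\Gamma_{0,\theta}.\end{cases}\tag{12}$$

**Proof of (9).** On $\Gamma_{0,\theta_0}$ we have $|e^{izy}|\le1$. So $|\phi_Y(z)|\le Ce^{C\kappa^2}$, and the prefactor is absorbed because $\kappa\ge c$.

**Proof of (8).** Put $\omega=|z|v$ and $e_0=\mathbb E[Y]-y_0$, so $|e_0|\le Cv$ by (11). On $\Gamma_{y_0,\theta_0}$, the real part of $iz(y-y_0)$ is nonpositive on the ray and at most $\omega|x|$ on the segment. Using $|e^w-1-w|\le|w|^2e^{(\operatorname{Re}w)^+}$ with (11) and (12), we get
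$$|\phi_Y(z)e^{-izy_0}-1-ize_0|\le C\omega^2\!\int x^2e^{(2\mu+\omega)|x|-x^2/4}dx\le C\omega^2e^{C\omega^2}.$$
Multiply by $e^{-ize_0}$ and use $|(1+w)e^{-w}|\le e^{|w|^2/2}$. This gives $|\phi_Y(z)e^{-iz\mathbb E[Y]}|\le(1+C\omega^2)e^{C\omega^2}$, and (8) follows.

**Proof of (7).** Put $T=\min(sv,\kappa)$. Use $\Gamma_{0,\theta}$ with $\theta=\theta_1T/\kappa$, for a small constant $\theta_1\le\theta_0$. For $x\ge-\kappa/2$, (11) gives $h(x)\ge y_0/2$, so $s\operatorname{Im}y\ge sy_0\theta/4\ge\theta_1T^2/4$. By (12),
$$|\phi_Y(s)|\le Ce^{C\theta_1^2T^2}\big(e^{-\theta_1T^2/4}+e^{-\kappa^2/16}\big)\le Ce^{-cT^2}.$$

Next, $[y_0,y_0+v]\subset h([0,1])$, and $f_Y\ge c/v$ on this interval. So the law of $Y$ contains, with weight $c$, a uniform law on an interval of length $v$. Hence $|\phi_Y(s)|\le1-c\min(T^2,1)$. Using this bound for $T$ below a large constant, and the previous one above it, gives (7).

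**Regularity.** Take $A\ge1/\sin\theta_0$, so that $D$ lies in the sector. For $z\in D$ and real $s\in D$, we have $|z|\le3s_0/2$ and $s\ge s_0/2$. If $s_0v\le2\kappa$, then $\min(sv,\kappa)\ge s_0v/2$. If $s_0v\ge\kappa$, then $\min(sv,\kappa)\ge\kappa/2$. So (5), with $\zeta=0$, follows from (7) together with (8) or (9), once $A\ge9C/c$. □

### B.2. Proof of Theorem 4.2

By (11), $\operatorname{Var}L\le CV^2$, so $\mathbb E|L-\mathsf E-\mathbb E[L]|\le C(1+V)$. If $|\varepsilon-\mathbb E[L]|>(1+V)/\eta$, Markov's inequality and (1) give the claim.

Otherwise we use (2). By (3), the range $s<s_-$ contributes at most $Cs_-(1+V)/\eta=C\eta$.

If $V\le\eta^{-2}$, the range $s>s_+$ contributes at most $1/s_+\le2\eta$ in absolute value. Suppose $V>\eta^{-2}$. Since $\kappa_j\ge cv_j$, (7) gives
$$|\phi_L(s)|\le e^{-cV^2\min(s,1)^2}\le\frac C{V\min(s,1)}.$$
That range then contributes at most $C/(Vs_+)+C/V\le C\eta$.

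Finally, $s_+/s_-=\eta^{-5}$, so $J$ and $d$ are both $O(\log(1/\eta))$. Theorem 3.3 bounds the error on $\mathcal J$ by $C\eta$. □

## C. From Sectors to Regularity: Proof of Theorem 5.2

We use a form of the classical two-constants theorem.

**Lemma C.1.** *Let $H\ge1$ and $b\ge e^{-H}$. Let $f$ be analytic on a closed disc of radius $R$ with real center. If $|f|\le e^H$ on the disc and $|f|\le b$ on its real diameter, then $|f|\le2b$ on the concentric disc of radius $R/(4H)$.*

*Proof.* We may take the unit disc and $b\le e^H$. On the upper half-disc, $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\omega(z)\le4|z|/\pi$. The maximum principle gives $|f(z)|\le b\,e^{2H\omega(z)}\le be^{2/\pi}<2b$ for $|z|\le1/(4H)$. The lower half is symmetric. □

Translate so that $x_*=0$, and write $\phi=\phi_X$. Put $\zeta'=\zeta/C_0$ for a large absolute constant $C_0$, and set
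$$H=\lceil3B+\log(1/\zeta')\rceil,\qquad\Lambda=8BH.$$
For $s>0$, the disc of radius $s/(2B)$ about $s$ lies in the sector. Lemma C.1 and Cauchy's estimate give
$$|\phi(z)|\le2\ \text{ for }|z-s|\le s/\Lambda,\qquad|\phi'(s)|\le2\Lambda/s.\tag{13}$$

Let $X'$ be an independent copy of $X$. Define $u\ge0$ and $U$ by
$$u(s)^2=1-|\phi(s)|^2=\tfrac12\mathbb E|e^{is(X-X')}-1|^2,\qquad U(s)=\max_{[0,s]}u.$$
The function $u$ is even and subadditive. Its square continues to the sector as $1-\phi(z)\overline{\phi(\bar z)}$, which is bounded by $e^H$.

**Step 1: $|\phi|$ cannot return close to $1$.** We claim that
$$U(s)^2\le(68\Lambda)^2u(s)^2+\zeta'.\tag{14}$$
Suppose not. Put $U=U(s)$ and $N=17\Lambda$. Then $U^2>\zeta'$ and $u(s)\le U/(4N)$.

Subadditivity gives $u\le2U$ on $[0,4Ns]$ and $u(Ns)\le U/4$. If $w\in[0,s]$ attains $U$, it also gives $u(Ns+w)\ge3U/4$. So $u^2$ varies by at least $U^2/2$ on $[Ns,(N+1)s]$.

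On the other hand, Lemma C.1 with $b=4U^2$ and Cauchy's estimate bound $|(u^2)'|$ on this interval by $8U^2\Lambda/(Ns)$. The variation is thus at most $8U^2/17$, a contradiction.

**Step 2: $\phi$ is close to a pure phase.** Fix $s_0$, and put $b=U(s_0)^2+\zeta'$. The average of $1-\cos(sy)$ over $s\in[0,s_0]$ is at least $\min(1,s_0^2y^2)/7$. Hence $\mathbb E\min(1,s_0^2(X-X')^2)\le7b$. So there is a real $y$ such that $W=s_0(X-y)$ satisfies $\mathbb E\min(1,W^2)\le7b$.

Let $e_0=\mathbb E[W\mathbf 1\{|W|\le1\}]$, so that $e_0^2\le7b$. Taylor's formula gives $|\mathbb E[e^{i\tau W}]-1-i\tau e_0|\le Cb$ for $0\le\tau\le2$. With $a_0=y+e_0/s_0$ and $f(z)=\phi(z)e^{-ia_0z}-1$, we obtain
$$|f|\le C_1b\quad\text{on }[0,2s_0],$$
for an absolute constant $C_1\ge1$.

**Step 3: leaving the real axis.** Let $a=\operatorname{Im}(\phi'(s_0)\overline{\phi(s_0)})$. We claim that
$$|\phi(z)e^{-iaz}|\le e^{Cb}\qquad\text{for }|z-s_0|\le s_0/(20\Lambda).\tag{15}$$
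If $C_1b>1/2$, this follows from (13), since $|a|\le2\Lambda/s_0$.

Suppose $C_1b\le1/2$. Then $|\phi|\ge1/2$ on $[s_0,2s_0]$, so by (13) its argument changes there by at most $4\Lambda$. A continuous branch of this argument stays within $\pi/2$ of $a_0s$. Hence $|a_0|s_0\le4\Lambda+\pi$.

It follows that $|f|\le e^{20H}$ on the disc of radius $s_0/(2B)$ about $s_0$. By Lemma C.1, $|f|\le2C_1b$ on the disc in (15), and so $|f'(s_0)|\le C\Lambda b/s_0$. At $s_0$ we have
$$a=a_0|1+f|^2+\operatorname{Im}\big(f'\,\overline{(1+f)}\big).$$
Thus $|a-a_0|\le C\Lambda b/s_0$, and (15) follows.

**Conclusion.** For real $s\ge s_0/2$, subadditivity gives $U(s_0)\le2U(s)$. By (14) and $u^2\le2\log(1/|\phi|)$,
$$b\le C\Lambda^2\log(1/|\phi(s)|)+5\zeta'.$$
Substituting into (15) gives (5) with $A=O(\Lambda^2)$, provided $C_0$ is large enough. □

## D. Bit Complexity: Proof of Theorem 5.3

**Lemma D.1.** *Let $X$ be the sum of $n_j$ independent copies of $X_j$, $j\le k$. Suppose that each $X_j$ is $(A,1/(2n))$-regular with $A\le\operatorname{poly}$, and that $\mathbb E|X_j|\le2^{\operatorname{poly}}$. Suppose that the centers and the values of $\phi_{X_j}$ are computable in polynomial time. If $t\ge0$ and $s_\pm$ are rationals of polynomial length, then the integral in Theorem 3.3 can be computed to $p$ bits in polynomial time.*

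*Proof.* Take $A$ to be an integer. There are polynomially many panels. On a panel with midpoint $s_0$, round each center to within $1/(2ns_0)$. This adds at most $1/(2n)$ to $\zeta$, so $X$ satisfies (5) with $\zeta=1$ and the rounded centers. By Theorem 3.3, a polynomial $d$ gives error $2^{-p-1}$. It remains to evaluate (6).

Each $\phi_{X_j}$ is bounded by $1$ and is $2^{\operatorname{poly}}$-Lipschitz on $\mathbb R$. So rounding the nodes and using repeated squaring gives $\prod_j\phi_{X_j}^{n_j}$ at a loss of polynomially many bits. The Lagrange polynomials on $[-1,1]$ have coefficients of size $2^{\operatorname{poly}(d)}$. The integrals $\int_{-1}^1x^le^{i\omega x}dx$, $l<d$, are given by a Taylor series when $|\omega|\le2$, and by $l$ integrations by parts when $|\omega|\ge1$. All phases have size $2^{\operatorname{poly}}$. Polynomial working precision therefore suffices. □

Now apply Theorem 5.2 with $\zeta=1/(2n)$. The centers are computable from difference quotients, since Cauchy's estimate gives $|\psi''(s)|\le2e^B(2B/s)^2$. Choose rational $s_-\le2^{-p-2}/(|\varepsilon|+ne^B+1)$ and $s_+=2^{p+2}$. By (3), restricting (2) to $\mathcal J$ costs at most $2^{-p-1}$. Lemma D.1 completes the proof. □

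## E. Descent Paths: Proof of Proposition 5.4

Suppose that $\psi(s)=\int_\Gamma e^{isY(\xi)}f(\xi)\,d\xi$ for $s>0$, where
$$\operatorname{Im}Y\ge|Y|/B\ \text{ on }\Gamma,\qquad\int_\Gamma|f||d\xi|\le e^B.\tag{16}$$
Then $|e^{izY}|\le1$ on $\Gamma$ for $|\arg z|\le1/B$, so the variable is $B$-sectorial. We construct such paths.

**Part (i).** Take $x_*=\log(\alpha_0/\alpha_0')$, and let $\xi$ be $\mu$ times the output. The loss minus $x_*$ is
$$Y(\xi)=\log(1+T(\xi))-\log(1+T'(-\xi)),\qquad T(\xi)=\sum_{l\ge1}\frac{\alpha_l}{\alpha_0}e^{-l^2\mu^2/2}e^{l\xi},$$
where $T'$ is defined in the same way from the $\alpha_l'$. Let $H=\operatorname{poly}$ bound the absolute logarithms of the nonzero coefficients. Put $x_0=2H+\log(100g^2)$ and
$$\vartheta(x)=\frac{1+\mathbf 1\{T\not\equiv0\}(x-x_0)^++\mathbf 1\{T'\not\equiv0\}(-x-x_0)^+}{8g}.$$
Write $\xi=x+iy$, and let $\Gamma$ be the graph $y=\vartheta(x)$. We show that $Y$ is analytic for $0\le y\le2\vartheta(x)$, and that $\operatorname{Im}Y\ge|Y|/\operatorname{poly}$ in the tube $\vartheta(x)/2\le y\le2\vartheta(x)$.

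Where $\vartheta=1/(8g)$, each term of $T$ has argument in $[y,1/4]$. So does $T$, and $|T|\le e^{\operatorname{poly}}$ there. Hence $\log(1+T)$ is analytic, with
$$\operatorname{Im}\log(1+T)\ge\frac y2\cdot\frac{|T|}{1+|T|},\qquad|\log(1+T)|\le\operatorname{poly}\cdot\frac{|T|}{1+|T|}.$$
By conjugation, the corresponding bounds hold for $-\log(1+T'(-\xi))$. Adding them proves the claim on this part.

Where $x\ge x_0$ and $T\not\equiv0$, let $c_re^{r\xi}$ be the top term of $T$. The other terms of $1+T$ sum to at most $1/(100g)$ of it in modulus, and $|T'(-\xi)|\le1/(100g)$. So $Y$ continues analytically, and $|Y-\log c_r-r\xi|\le1/(32g)$. In the tube this gives $\operatorname{Im}Y\ge y/2$ and $|Y|\le\operatorname{poly}\cdot y$. The part $x\le-x_0$ is symmetric.

Throughout the region, $|Y|\le\operatorname{poly}\cdot(1+|x|)$ and $y\le(1+|x|)/4$. The density of $\xi$ is a mixture of the $\mathcal N(l\mu^2,\mu^2)$, so its modulus there is at most $\exp(\operatorname{poly}-x^2/(8\mu^2))$. Tilting multiplies it by $e^{tY}/\mathbb E[e^{tY}]$, and $\mathbb E[e^{tY}]\ge e^{-\operatorname{poly}}$ by Jensen's inequality. The tilted density $f$ therefore satisfies $|f|\le\exp(\operatorname{poly}-x^2/(16\mu^2))$. This justifies moving the integral to $\Gamma$, proves (16), and bounds the first moment.

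To compute the integral to $q$ bits, truncate $\Gamma$ to polynomial length. In the tube, the integrand is analytic and bounded by $e^{\operatorname{poly}}$, uniformly in $s\ge0$. Cut $\Gamma$ into straight segments of length at most $c/g$. As in Appendix A, interpolation of polynomial degree on each segment gives the required accuracy. The normalizer $\mathbb E[e^{tY}]$ is computed in the same way.

**Part (ii).** The loss is $Y(\xi)=(\xi+\Delta)^\beta-\xi^\beta$, and we take $x_*=0$. The polynomial $Y'$ has degree $\beta-2$ and is positive on $\mathbb R$. By homogeneity in $(\xi,\Delta)$, there is $\theta>0$, depending only on $\beta$, such that for $0\le y\le2\theta(\Delta+|x|)$,
$$\operatorname{Re}Y'(\xi)\ge c\Delta(\Delta+|x|)^{\beta-2},\qquad|Y(\xi)|\le C\Delta(\Delta+|x|)^{\beta-1},\qquad|e^{-\xi^\beta}|\le Ce^{-|x|^\beta/2}.$$
Integrating the first bound in $y$ gives $\operatorname{Im}Y\ge c|Y|$ once $y\ge\theta(\Delta+|x|)/2$. So (16) holds on the graph $y=\theta(\Delta+|x|)$. The integral is computed as above, using $O(\log(2q/\Delta))$ segments of length proportional to $\Delta+|x|$. □

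## F. DP-SGD in Polynomial Time: Proof of Theorem 5.5

Treat the two directions separately.

**Computing $\delta(\varepsilon)$.** Steps with $\lambda_j=1$ are Gaussian. The other steps with $\sigma_j<1$ are covered by Proposition 5.4 and Theorem 5.2. Steps with $\sigma_j\ge1$ are regular by Theorem 4.1. For them, Lemma D.1 requires $\phi_Y(s)$ and $\mathbb E[Y]$ to $q$ bits in polynomial time, with no polynomial dependence on $\sigma$. We use the notation of Appendix B.1 and a large constant $C_2$.

- If $\sigma\le C_2\sqrt q$, use Proposition 5.4.
- If $\sigma>C_2\sqrt q$ and $sv\ge C_2\sqrt q$, return $0$. This is justified by (7), since $\kappa\ge\sigma$.
- If $\sigma>C_2\sqrt q$ and $sv\le2C_2\sqrt q$, integrate $e^{is(h(x)-y_0)}f_X(x)$ over real $|x|\le C\sqrt q$, and multiply by $e^{isy_0}$. Within distance $1$ of this interval, $h$ is analytic and $|h'|\le Cv$. The integrand is thus at most $e^{O(q)}$ there, and piecewise interpolation applies.

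The mean is a Gaussian integral of $h$, which is analytic for $|\operatorname{Im}x|\le1$, and is computed likewise. The thresholds in $s$ overlap, as do those for the centers, so approximate comparisons suffice. The truncation in Appendix D now gives $\delta_L(\varepsilon)$.

**Computing $\varepsilon(\delta)$.** We need a lower bound on the slope of the curve.

**Lemma F.1.** *Let $Z$ be a sum of $N$ independent variables, with $\mathbb P[Z>x]\ge\beta$ and $\mathbb P[Z\le x]\ge\beta$. If each summand exceeds $D$ in absolute value with probability at most $\beta^2/(4N)$, then $\mathbb P[x<Z\le x+2D]\ge\beta^2/(2N)$.*

*Proof.* Replace the summands one at a time by independent copies. This gives sums $Z^{(0)},\dots,Z^{(N)}$, each distributed as $Z$. With probability at least $\beta^2/2$, we have $Z^{(0)}\le x<Z^{(N)}$ and all $2N$ summands are at most $D$ in absolute value. Then some $Z^{(l)}$ with $l\ge1$ lies in $(x,x+2D]$. A union bound finishes the proof. □

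Take $Z=L-\mathsf E$ and $\beta=\min(\delta,1-\delta)/2$. Since $\mathbb E[e^{|L_j|}]\le1+e^{\mu_j^2}$, we can take $D=\operatorname{poly}$. The density of $Z$ is $\rho(x)=\mathbb E[e^{x-L}\mathbf 1\{L>x\}]$, and $\rho(x+u)\le e^u\rho(x)$ for $u\ge0$. So wherever $\beta\le\delta_L(x)\le1-\beta$,
$$\rho(x)\ge\frac{e^{-2D}\beta^2}{2(n+1)}\ge2^{-\operatorname{poly}}.$$

By Markov's inequality, the root of $\delta_L(x)=\delta$ has modulus at most $2^{\operatorname{poly}}$. Run bisection, evaluating $\delta_L$ to $p+\operatorname{poly}$ bits. At each midpoint, either the comparison with $\delta$ is decided, or the slope bound places the midpoint within $2^{-p}$ of the root. Return the maximum of $0$ and the roots for the two directions. □

## G. Relative Error: Proof of Theorem 5.6

Here poly may depend on $\sigma_{\max}$. Let $L$ be the loss in the remove direction, $K=K_L$, and $\Sigma^2=\sum_jn_j\mu_j^2$.

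Under the product of the measures $Q$, let $R$ be the likelihood ratio. It is a product of factors $1-\lambda+\lambda e^{\mu X-\mu^2/2}$. Let $R_0\le R$ be the product with the terms $1-\lambda$ deleted. Then $\delta_L(\varepsilon)=\mathbb E(R-e^\varepsilon)^+$ and $\mathbb E[R^{t+1}]=e^{K(t)}$. Also $\mathbb E[R_0^{t+1}]=e^{K_0(t)}$, where
$$K_0(t)=(t+1)\sum_jn_j\log\lambda_j+\tfrac12t(t+1)\Sigma^2.$$
Minkowski's inequality, applied to each factor, gives
$$0\le K(t)-K_0(t)\le\tau(t):=(t+1)\sum_jn_j\lambda_j^{-1}e^{-t\mu_j^2/2}.$$
Fix a sufficiently large $T=\operatorname{poly}$. In particular, $T\ge1$, $T\Sigma^2\ge10$, and $\tau\le1$ on $[T,\infty)$. We distinguish two overlapping cases.

**Case 1: $\varepsilon\ge K_0'(T)$.** Choose $t\ge T$ with $K_0'(t)=\varepsilon$, and put $\delta_0=\mathbb E(R_0-e^\varepsilon)^+$. Tilting gives, with $W\sim\mathcal N(0,\Sigma^2)$,
$$e^{\varepsilon t-K_0(t)}\delta_0=\mathbb E\big[e^{-tW}(1-e^{-W})^+\big]\ge c\,w^2/\Sigma,\qquad w=\min(1/t,\Sigma).\tag{17}$$
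The inequality comes from the event $w\le W\le2w$. Pointwise,
$$0\le(R-e^\varepsilon)^+-(R_0-e^\varepsilon)^+\le e^{-\varepsilon t}(R^{t+1}-R_0^{t+1}).$$
So $0\le\delta_L(\varepsilon)/\delta_0-1\le C\tau(t)\Sigma/w^2$. For $T$ large enough, this is at most $2^{-p-2}$ for all $t\ge T$.

If all $\lambda_j=1$, the two directions agree. Otherwise, a step with $\lambda_j<1$ contributes at most $-t\log(1-\lambda_j)$ to the cumulant-generating function $K_{\rm add}(t)$ of the add direction. Its contribution to $K_0(t)$ is quadratic in $t$. For $T$ large, this gives $K_{\rm add}(t)\le K_0(t)-t$. By the Chernoff bound and (17), the add curve is then below $\delta_0$.

Finally, $t\le2^{\operatorname{poly}}$. So the expectation in (17) is an explicit Gaussian integral of size at least $2^{-\operatorname{poly}}$, and $\log\delta_0$ is computable in polynomial time.

**Case 2: $\varepsilon\le K_0'(T)+1$.** By convexity,
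$$K'(2T)\ge\frac{K_0(2T)-K_0(T)-1}T\ge\varepsilon+3,$$
so the saddle-point satisfies $t_0\le2T$. Also $t_0\ge\min(1,1/K'(1))\ge2^{-\operatorname{poly}}$.

For $u\ge-1$ we have $M_{L_j}(u)\le\max(1,e^{u(u+1)\mu_j^2/2})$, and $M_{L_j}(t_0)\ge1$. So each step tilted by $t_0$ satisfies $\mathbb E[e^{|\tilde L_j|}]\le e^{\operatorname{poly}}$. Hence $Z=Z_{t_0}$ has mean $\varepsilon$ and variance at most $2^{\operatorname{poly}}$. Its density is at most $t_0$, so
$$\mathbb E(Z-\varepsilon)^+=\mathbb E(\varepsilon-Z)^+\ge1/(8t_0).$$
By Cauchy–Schwarz, each side of $\varepsilon$ has probability at least $2^{-\operatorname{poly}}$.

Apply Lemma F.1 with $D=(1+1/t_0)\operatorname{poly}$. By (4), $e^{-t_0x}\rho_{t_0}(x)$ is proportional to $\delta_L(x)$, hence nonincreasing. Therefore
$$\rho_{t_0}(\varepsilon)\ge\frac{e^{-2t_0D}}{2D}\,\mathbb P[\varepsilon<Z\le\varepsilon+2D]\ge2^{-\operatorname{poly}}.$$

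On $[2^{-\operatorname{poly}},2T]$, the convex function $F$ is $2^{\operatorname{poly}}$-Lipschitz and is computable by Appendix E. Ternary search finds a rational $t$ there with $F(t)\le F(t_0)+1$. By (4),
$$\delta_L(\varepsilon)\ge2^{-\operatorname{poly}}e^{K(t)-\varepsilon t}.$$
So it suffices to compute the integral in (4) to $p+\operatorname{poly}$ bits. Its truncation error is at most $s_-/t+1/s_+$. Proposition 5.4, Theorem 5.2 and Lemma D.1 compute the rest.

Mironov et al. (2019, Theorem 5) show that $K_{\rm add}(t)\le K(t)$ for all $t\ge0$. The same procedure, with the same $t$, thus gives the add curve to the same absolute accuracy. The maximum of the two has the required relative error. □

## H. Proofs of Section 6

We reduce from #PARTITION, the #P-hard problem of counting the $x\in\{\pm1\}^k$ with $\sum_jx_jw_j=0$, for given positive integers $w_j$.

### H.1. Proof of Theorem 6.1

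Replace each $w_j$ by the two numbers $3^jW+w_j$ and $3^jW$, where $W>\sum_jw_j$. A zero sum must give these two numbers opposite signs, so the count is unchanged. We may therefore assume that $k$ is even and that every solution has $\sum_jx_j=0$. Let $N$ be the number of solutions.

Constants depend only on the family. For a large integer $C_0$, put
$$\xi=C_0^{-k},\qquad\tau=\frac\xi{\sum_jw_j},\qquad h=(\tau\xi)^{\lceil1/\gamma\rceil}.$$
By bisection, find rationals $\Delta_j\in[1,2]$ with $|b(\Delta_j)-b(1)-\tau w_j|\le h\xi^2/k$. Then $|\Delta_j-1|\le C\xi$. Let $L$ be the loss of their composition.

For a sign vector $x$, put $\omega_x=\sum_jx_jb(\Delta_j)$ and $c_x=\prod_jc_{x_j}(\Delta_j)$. Solutions have $|\omega_x|\le h\xi^2$. All other sign vectors have $|\omega_x|\ge\tau/2$. By (10),
$$\phi_L(s)G_0(s)=-s^{-k\nu-2}\Big(\sum_xc_xe^{i\omega_xs}+O(C^ks^{-\gamma})\Big).$$
This also holds for $s<1$, where the error term dominates both the sum and the left side.

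Let $r\in[k\nu+4,k\nu+8]$ be a multiple of $4$, and form the central difference
$$\mathcal D=\sum_{l=0}^r(-1)^l\binom rl\delta_L\big((r/2-l)h\big).$$
In (2), this removes the constant and replaces $e^{-i\varepsilon s}$ by $(2\sin(sh/2))^r$. Substituting $u=sh$ gives
$$-\pi h^{-k\nu-1}\mathcal D=\operatorname{Re}\sum_xc_x\,\mathcal I(\omega_x/h)+O(C^kh^\gamma),\qquad\mathcal I(\omega)=\int_0^\infty\frac{(2\sin(u/2))^r}{u^{k\nu+2}}e^{i\omega u}du.$$

We need three bounds on $\mathcal I$. Positivity of the integrand gives $\mathcal I(0)\ge C^{-k}$. Integration by parts gives $|\mathcal I(\omega)|\le C^k/|\omega|$. The inequality $|e^{i\omega u}-1|\le2|\omega u|^{1/2}$ gives $|\mathcal I(\omega)-\mathcal I(0)|\le C^k|\omega|^{1/2}$.

For a solution, $c_x=(c_+(1)c_-(1))^{k/2}+O(C^k\xi)$. Hence
$$-\pi h^{-k\nu-1}\mathcal D=\big(c_+(1)c_-(1)\big)^{k/2}\,\mathcal I(0)\,\big(N+O(C^k\xi)\big).$$
With all $\Delta_j=1$, the same formula holds with $\binom k{k/2}$ in place of $N$. For $C_0$ large, the ratio of the two differences determines $N$. This uses $2(r+1)$ values of privacy curves, each to polynomially many bits. □

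### H.2. Proof of Corollary 6.2

Put $\Delta=1/\sigma$. The pair is that of Proposition 5.4(ii), now for general $\beta$. The even case follows from that proposition and Theorem 5.3.

Otherwise we verify (10) with $b(\Delta)=\Delta^\beta$. The pairs are symmetric, so $\delta_L(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta_L(\varepsilon)$, and queries with $\varepsilon\ge0$ suffice for the reduction.

For $\beta=1$, the loss has atoms of mass $1/2$ at $\Delta$ and $e^{-\Delta}/2$ at $-\Delta$. Between them it has density $e^{(y-\Delta)/2}/4$. So (10) holds with $\nu=0$ and $\gamma=1$.

For $\beta>1$, let $Y(x)=|x+\Delta|^\beta-|x|^\beta$. Then $\phi_\Delta(s)=c_\beta\int e^{isY(x)-|x|^\beta}dx$, where $c_\beta$ normalizes the density. Split the line at $-\Delta$ and $0$. On each piece the integrand continues analytically upward.

The derivative $Y'$ is continuous and positive on $\mathbb R$, and is asymptotic to $\beta(\beta-1)\Delta|x|^{\beta-2}$. So for a small fixed height $y_1$, each continuation satisfies $\operatorname{Re}Y'(x+iy)\ge c/(1+|x|)$ for $0\le y\le y_1$. Shift each piece to height $y_1$. There $\operatorname{Im}Y\ge c/(1+|x|)$, so the horizontal parts decay faster than any power of $s$.

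The two vertical sides at $0$ contribute
$$ic_\beta\int_0^{y_1}e^{is(\Delta+iy)^\beta}\Big(e^{-(1+is)y^\beta e^{i\pi\beta/2}}-e^{-(1+is)y^\beta e^{-i\pi\beta/2}}\Big)dy.$$
Use $is(\Delta+iy)^\beta=is\Delta^\beta-s\beta\Delta^{\beta-1}y+O(sy^2)$, and expand the bracket to first order. For small $y_1$, the total error is at most
$$C\int_0^\infty e^{-sy/2}\big(y^\beta+s^2y^{\beta+2}+s^2y^{2\beta}\big)dy=O\big(s^{-\beta-1}+s^{1-2\beta}\big).$$
The main term is $c_+(\Delta)s^{-\beta}e^{is\Delta^\beta}$, where
$$c_+(\Delta)=2ic_\beta\sin(\pi\beta/2)\,\Gamma(\beta+1)\,(\beta\Delta^{\beta-1})^{-\beta-1}.$$

At $-\Delta$, the two integrands are $\exp\big(isy^\beta e^{\pm i\pi\beta/2}-(1+is)(\Delta-iy)^\beta\big)$. The same expansion gives $c_-(\Delta)=e^{-\Delta^\beta}\,\overline{c_+(\Delta)}$.

Thus (10) holds with $\nu=\beta$ and $\gamma=\min(1,\beta-1)$. Moreover, $c_+c_->0$ exactly when $\beta$ is not an even integer. Theorem 6.1 applies. □

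### H.3. Proof of Proposition 6.3

It suffices to count the subsets of $w_1,\dots,w_k$ whose sum exceeds a given integer $w\ge0$, since two such counts solve #PARTITION. For a large integer $N$, take $\lambda_j=1/2$ and $\mu_j=\lceil\sqrt{2Nw_j}\rceil$.

In the remove direction, the $j$-th output is $b_j\mu_j+X_j$, with $b_j$ a fair bit and $X_j$ a standard normal. Then
$$|L_j-b_j\mu_j^2/2|\le\log2+\mu_j|X_j|,\qquad|\mu_j^2/2-Nw_j|\le\mu_j.$$
Hence
$$\mathbb E\Big|L-\mathsf E-N\sum_jb_jw_j\Big|\le C\sqrt N\sum_j\sqrt{w_j}.$$

Take $\varepsilon=N(w+1/2)$. By (1) and Markov's inequality, $\delta_L(\varepsilon)$ is within $CN^{-1/2}\sum_j\sqrt{w_j}$ of $2^{-k}$ times the count. An $N$ of polynomial length makes this smaller than $2^{-k-2}$. The add curve vanishes at $\varepsilon$, because the loss in that direction is at most $k\log2$. So $k+3$ bits of $\delta(\varepsilon)$ determine the count. □
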